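# OPERATOR DUALITY FOR STRICTLY CONCAVE VECTOR OPTIMIZATION IN BANACH SPACES WITHOUT SUPPORTING FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

Operator multipliers for Pareto optima are normally built from supporting functionals, which may not exist when the positive cone has empty interior. We construct multipliers without them. We consider closed concave problems in Banach spaces which satisfy the Slater condition and either are strictly concave or have an attainable set with empty interior. The positive cone is closed and pointed and has a quasi-interior point, and countably many continuous functionals separate the perturbations. For all such problems strong duality holds, with a linear multiplier at every Pareto optimum. Whether the multiplier can be chosen continuous depends on the objective space. It always can in Hilbert spaces and in $L^p$, $1<p<\infty$, but not always in $L^1$ or in a certain reflexive Orlicz space. We characterize the separable reflexive Banach lattices in which it always can.

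## 0. INTRODUCTION

Throughout, $X$, $Q$ and $Y\ne\{0\}$ are real Banach spaces, and stars denote continuous duals. The space $Y$ is ordered by a closed convex pointed cone $Y_+$ with dual cone $Y_+^*$. We put $Y_{++}=Y_+\setminus\{0\}$ and write $y<y'$ if $y'-y\in Y_{++}$. We always assume the following.

- $Y_+$ contains a *quasi-interior point* $e$, that is, $y^*(e)>0$ for every nonzero $y^*\in Y_+^*$. This holds whenever $Y$ is separable and $Y_+-Y_+$ is dense.
- A countable subset of $Q^*$ separates the points of $Q$. This holds for separable spaces and their duals.

Given $\Phi:X\times Q\to Y\cup\{-\infty\}$, put $f(x)=\Phi(x,0)$ and let $f(X)$ be the set of finite values of $f$. Following Tran Quoc Chien [1], we study the problem

$$\text{(P)}\qquad \text{Max-Sup } f(X)$$

by means of the sets

$$G=\{(x,q,y):y\le\Phi(x,q)\},\qquad E=\operatorname{pr}_{Q\times Y}G,\qquad E_Q=\operatorname{pr}_QG .$$

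For $M\subset Y$ we use the Pareto notions

$$\operatorname{Max}M=M\setminus(M-Y_{++}),\qquad \operatorname{Sup}M=\{y\notin M-Y_{++}:\ y-Y_{++}\subset M-Y_{++}\}.$$

Min and Inf are defined by reversing the order.

**0.1. Definition.** Problem (P) is *regular* if $G$ is closed and convex and the Slater condition $0\in\operatorname{cor}E_Q$ holds, where cor denotes the algebraic interior.

It is *thin* if the attainable set $f(X)-Y_+$ has empty interior.

It is *strictly concave* if

$$y^*\Big(\Phi\big(\tfrac{x+x'}2,\tfrac{q+q'}2\big)\Big)>\tfrac12\,y^*\big(\Phi(x,q)+\Phi(x',q')\big)$$

for every nonzero $y^*\in Y_+^*$, whenever both values on the right are finite and $(x,\Phi(x,q))\ne(x',\Phi(x',q'))$.

**0.2. Definition.** Let $\mathscr L$ be the space of all linear operators from $Q$ to $Y$, and $\mathscr B$ the subspace of bounded ones. For $l\in\mathscr L$ and $\mathscr M\subset\mathscr L$ put

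$$v(l)=\{y\in Y:\ y\not< lq+\Phi(x,q)\ \ \forall (x,q)\in X\times Q\},\qquad v(\mathscr M)=\bigcup_{l\in\mathscr M}v(l).$$

We call $l$ a *multiplier at* $y_0$ if $y_0\in v(l)$. The operator dual of [1] is

$$\text{(D)}\qquad \text{Min-Inf } v(\mathscr M).$$

Taking $q=0$ shows that $v(\mathscr M)$ is contained in the set of undominated points

$$N=Y\setminus(f(X)-Y_{++}).$$

The dual over $\mathscr M$ is called *exact* if $v(\mathscr M)=N$.

Exactness contains the strong, direct and converse duality assertions.

**0.3. Proposition.** If the dual over $\mathscr M$ is exact, then

$$\operatorname{Max}f(X)\subset\operatorname{Sup}f(X)=\operatorname{Inf}v(\mathscr M)=\operatorname{Min}v(\mathscr M).$$

The inclusion is an equality if $f(X)-Y_+$ is closed.

*Proof.* The definitions give $\operatorname{Max}f(X)\subset\operatorname{Sup}f(X)=\operatorname{Min}N\subset\operatorname{Inf}N$. Let $y\in\operatorname{Inf}N$. Then $y+Y_{++}\subset N+Y_{++}\subset N$. If $y<f(x)$, the midpoint of $y$ and $f(x)$ would be a dominated point of $y+Y_{++}$. Hence $y\in N$, and so $y\in\operatorname{Min}N$.

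If $f(X)-Y_+$ is closed and $y\in\operatorname{Sup}f(X)$, then $y=\lim(y-e/n)\in f(X)-Y_+$. Being undominated, $y$ belongs to $\operatorname{Max}f(X)$. ∎

By a *functional multiplier at* $y_0$ we mean a pair $(q^*,y^*)\in Q^*\times Y_+^*$ such that $y^*\neq0$ and

$$q^*(q)+y^*(y)\le y^*(y_0)\qquad\forall(q,y)\in E.$$

The classical route to operator duality is to obtain such a pair by separation and then solve $q^*=y^*\circ l$ (see [1, 2, 3]). The solvability of this equation is the completeness condition of [1]. The first step requires interior points or proper efficiency. In particular, the direct duality theorem for strictly concave problems [1, Theorem 2.11] assumes that $E$ has nonempty intrinsic core.

For cones such as $L^p_+$ the first step can fail, because normalized approximate multipliers may tend weak\* to zero. Later work deals with this through approximate multiplier rules or compactness assumptions which exclude such sequences [4, 5, 6], or replaces linear operators by convex processes [7]. Duality in order complete lattices [8] needs no scalarization, but concerns ideal optima rather than Pareto optima.

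We build the operator out of these weak\* null sequences. For regular problems which are strictly concave or thin, the results are as follows.

1. The dual over $\mathscr L$ is always exact (Theorem 2.4). So in the present Banach space setting the intrinsic core hypothesis of [1, Theorem 2.11] can be deleted.
2. The dual over $\mathscr B$ is exact if $Y$ is a Hilbert space with any cone as above, or if $Y=L^p$, $1<p<\infty$, with its usual cone (Theorem 3.4). This covers problems which have neither a functional multiplier nor a compact operator multiplier (Remark 3.9).
3. Among separable reflexive Banach lattices, those for which the dual over $\mathscr B$ is always exact are characterized by a property of disjoint sequences in $Y^*$ (Theorem 3.6). Bounded multipliers can fail to exist in $L^1$ and in a reflexive Orlicz space (Theorem 3.7 and Corollary 3.8).

No compactness or proper efficiency is assumed. For inequality constraints the multipliers need not be positive operators, and Example 4.1 shows that this cannot be avoided.

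## 1. FUNCTIONAL MULTIPLIERS AND ESCAPING SEQUENCES

We use the following known result.

**1.1. Lemma.** (Robinson [9]; for (a) also Ursescu [10].) Let $A$, $B$ be Banach spaces and let $C\subset A\times B$ be closed and convex.

(a) If $(0,0)\in C$ and $0\in\operatorname{cor}\operatorname{pr}_BC$, then $\operatorname{pr}_B\{(a,b)\in C:\|a\|\le1\}$ is a neighbourhood of $0$.

(b) If $\operatorname{pr}_AC$ is bounded, then $\operatorname{pr}_BC$ and its closure have the same interior.

In Sections 1 and 2 problem (P) is regular. After translations in $X$ and $Y$ we may suppose that $(0,0,0)\in G$. Products carry the maximum norm. By Lemma 1.1(a) there is an $r\in(0,1]$ such that

$$\|q\|\le r\ \Longrightarrow\ \exists\,(x_q,q,y_q)\in G:\quad \|x_q\|\le1,\ \|y_q\|\le1. \tag{1.1.1}$$

The next two lemmas adapt the argument of [1, Theorem 2.11].

**1.2. Lemma.** If (P) is not thin, then every $y_0\in N$ has a functional multiplier.

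*Proof.* Let $\bar y$ be interior to $f(X)-Y_+$ and let $0<t<1$. If $\|q\|\le tr$ and $\|y-\bar y\|\le t$, then

$$(q,y)=t\,(q/t,\,y_{q/t})+(1-t)(0,y'),\qquad\text{where } \|y'-\bar y\|\le \frac{t(2+\|\bar y\|)}{1-t}.$$

For small $t$ all these points lie in $E$, so $\operatorname{int}E\ne\emptyset$.

The point $(0,y_0)$ is not interior to $E$, since $(0,y_0+se)\notin E$ for $s>0$. Separation gives a nonzero pair $(q^*,y^*)$ satisfying the required inequality. As $\{0\}\times(-Y_+)\subset E$, we have $y^*\in Y_+^*$. If $y^*=0$, then (1.1.1) gives $q^*=0$, a contradiction. ∎

**1.3. Lemma.** If (P) is strictly concave and $y_0\in N$ has a functional multiplier, then $y_0$ has a bounded multiplier of rank at most two.

*Proof.* Normalize the pair $(q^*,y^*)$ by $y^*(e)=1$ and put

$$B=\{(x,q):\ q^*(q)+y^*(\Phi(x,q))=y^*(y_0)\}.$$

If $y^*\circ l=q^*$, the relation $y_0<lq+\Phi(x,q)$ can hold only on $B$. Put $l_0q=q^*(q)e$. If $B=\emptyset$, then $l_0$ is a multiplier.

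Otherwise, by strict concavity, all points of $B$ have the same component $x=\bar x$ and the same value $\Phi(x,q)=\bar y$. Hence they have the same value $q^*(q)=c$. On $B$ we get

$$l_0q+\Phi(x,q)-y_0=k,\qquad\text{where } k=ce+\bar y-y_0,\quad y^*(k)=0 .$$

If $k\notin Y_{++}$, then $l_0$ is again a multiplier. Let $k>0$. The closed convex set

$$C=\{q:\ (\bar x,q,\bar y)\in G,\ q^*(q)=c\}$$

contains $\operatorname{pr}_QB$. It does not contain $0$, for otherwise $c=0$ and $y_0<\bar y\le f(\bar x)$. Choose $u\in Q^*$ with $u\ge1$ on $C$, and put $lq=l_0q-u(q)k$. Then $y^*\circ l=q^*$, and on $B$

$$lq+\Phi(x,q)-y_0=(1-u(q))k\le0 .$$

Thus $y_0\in v(l)$. ∎

**1.4. Definition.** A sequence $(q_n^*,y_n^*)$ in $Q^*\times Y_+^*$ with $\|y_n^*\|=1$ is *escaping* if there are numbers $\varepsilon_n\to0$ such that $y_n^*(e)\le\varepsilon_n$ and

$$q_n^*(q)+y_n^*(y)\le\varepsilon_n\qquad\text{for all }(x,q,y)\in G\text{ with }\|x\|,\|q\|\le n. \tag{1.4.1}$$

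Every subsequence of an escaping sequence is escaping. Each weak\* cluster point of $(y_n^*)$ lies in $Y_+^*$ and vanishes at $e$, so $y_n^*\to0$ weak\*. From (1.1.1) and (1.4.1) we obtain

$$|q_n^*(q)|\le\varepsilon_n+|y_n^*(y_q)|+|y_n^*(y_{-q})|\qquad(\|q\|\le r). \tag{1.4.2}$$

In particular $q_n^*\to0$ weak\*.

The link between such sequences and the absence of interior points is familiar from the theory of normal compactness (see [11]). We need the following form of it.

**1.5. Lemma.** If (P) is thin, then it has an escaping sequence.

*Proof.* Fix $n$, put $\eta=r/(2n)$, and let $E_n$ be the projection to $Q\times Y$ of $\{(x,q,y)\in G:\|x\|,\|q\|\le n\}$. By thinness $(0,-e)$ is not interior to $E_n$. By Lemma 1.1(b) it is not interior to $\overline{E_n}$ either.

Separate $\overline{E_n}$ from an outside point within distance $\eta$ of $(0,-e)$. This gives a pair with $\|q^*\|+\|y^*\|=1$ and

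$$q^*(q)+y^*(y)\le\eta-y^*(e)\qquad\forall(q,y)\in E_n .$$

Since $\{0\}\times(-Y_+)\subset E_n$, we have $y^*\in Y^*_+$ and $0\le y^*(e)\le\eta$. By (1.1.1), $r\|q^*\|\le\eta+\|y^*\|$. Therefore

$$\|y^*\|\ge\frac{r-\eta}{1+r}\ge\frac r4 .$$

Division by $\|y^*\|$ gives the $n$-th pair, with $\varepsilon_n=2/n$. ∎

Lemmas 1.2 and 1.5 yield

**1.6. Theorem.** (Alternative.) A regular problem has a functional multiplier at every point of $N$, or it has an escaping sequence.

## 2. OPERATOR DUALITY

We begin with a standard selection argument.

**2.1. Lemma.** Every normalized weak\* null sequence in $Y^*$ has a subsequence $(y_n^*)$ for which there are $y_m\in Y$ with $\|y_m\|\le6$ and $y_n^*(y_m)=\delta_{nm}$.

*Proof.* If $V\subset Y^*$ has finite dimension, then all but finitely many terms have distance greater than $1/3$ from $V$. Otherwise, along a subsequence, the nearest points of $V$ would converge to some $w^*$ with $\|w^*\|\ge2/3$, while weak\* lower semicontinuity of the norm would give $\|w^*\|\le1/3$.

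The distance of a functional from $V$ equals the norm of its restriction to the common kernel of $V$. So we can choose inductively terms $y_n^*$ and vectors $w_n$, $\|w_n\|\le3$, such that

$$y_n^*(w_n)=1,\qquad y_j^*(w_n)=0\ \ (j<n),\qquad\sum_{m<n}|y_n^*(w_m)|\le2^{-n-1}.$$

The matrix $M=(y_n^*(w_m))$ acts on $\ell^1$ with $\|M-I\|\le1/2$. Hence $\|M^{-1}\|\le2$, and the vectors $y_m=\sum_j(M^{-1})_{jm}w_j$ are as required. ∎

**2.2. Lemma.** Let $(q_n^*,y_n^*)$ be escaping, let $y_0\in N$, and put $\eta_n=\varepsilon_n+|y_n^*(y_0)|$. Suppose that $l\in\mathscr L$ and that for every $q\ne0$

$$y_n^*(lq)-q_n^*(q)<-\eta_n\qquad\text{for infinitely many }n. \tag{2.2.1}$$

Then $y_0\in v(l)$.

*Proof.* Suppose that $y_0<lq+\Phi(x,q)$. For all large $n$, (1.4.1) gives

$$y_n^*(y_0)\le y_n^*(lq)+\varepsilon_n-q_n^*(q).$$

By (2.2.1) this forces $q=0$. Then $y_0<f(x)$, contrary to $y_0\in N$. ∎

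The numbers $q_n^*(q)$ tend to zero at a rate depending on $q$. The next construction overtakes all these rates with one linear operator.

**2.3. Lemma.** If (P) has an escaping sequence, then $v(\mathscr L)=N$.

*Proof.* Let $y_0\in N$. Pass to a subsequence with vectors $y_n$ as in Lemma 2.1, and note that $\eta_n\to0$.

Let $(b_\alpha)$ be a Hamel basis of $Q$. Since $Q$ injects into $\mathbb R^{\mathbb N}$, this basis has at most continuum many elements. We can therefore choose infinite sets $A_\alpha\subset\mathbb N$ with pairwise finite intersections. In each $A_\alpha$ choose integers

$$m_\alpha(1)<m'_\alpha(1)<m_\alpha(2)<m'_\alpha(2)<\dots$$

such that

$$\eta_n+|q_n^*(b_\alpha)|\le4^{-k}\qquad\text{for all integers }n\ge m_\alpha(k). \tag{2.3.1}$$

Define $l\in\mathscr L$ by

$$lb_\alpha=\sum_{k=1}^\infty2^{-k}\big(y_{m_\alpha(k)}-y_{m'_\alpha(k)}\big).$$

Let $q=\sum_{\beta\in F}c_\beta b_\beta$, where $F$ is finite and nonempty and all $c_\beta\ne0$. Given $k$, choose $\alpha\in F$ for which $m_\alpha(k)$ is largest. Put $n=m_\alpha(k)$ if $c_\alpha<0$, and $n=m'_\alpha(k)$ if $c_\alpha>0$.

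We have $n\ge k$. So for large $k$ the integer $n$ lies in no $A_\beta$ with $\beta\in F\setminus\{\alpha\}$, and consequently

$$y_n^*(lq)=-|c_\alpha|2^{-k}.$$

By the choice of $\alpha$, (2.3.1) applies at $n$ to every $\beta\in F$. Hence

$$y_n^*(lq)-q_n^*(q)+\eta_n\le-2^{-k}\min_{\beta\in F}|c_\beta|+4^{-k}\Big(1+\sum_{\beta\in F}|c_\beta|\Big).$$

The right side is negative for all large $k$, and Lemma 2.2 applies. ∎

For thin problems we combine Lemmas 1.5 and 2.3. For the remaining strictly concave problems we combine Lemmas 1.2 and 1.3. This proves

**2.4. Theorem.** (Strong Duality.) Let (P) be regular, and strictly concave or thin. Then the dual over $\mathscr L$ is exact. In particular,

$$\operatorname{Max}f(X)\subset\operatorname{Sup}f(X)=\operatorname{Inf}v(\mathscr L)=\operatorname{Min}v(\mathscr L).$$

Continuity of the multiplier is governed by a limiting form of the completeness condition of [1].

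**2.5. Asymptotic Completeness Condition:** There are an escaping sequence $(q_n^*,y_n^*)$ and an $l_0\in\mathscr B$ such that

$$\|q_n^*-y_n^*\circ l_0\|\to0 .$$

**2.6. Lemma.** If Condition 2.5 holds, then $v(\mathscr B)=N$.

*Proof.* Let $y_0\in N$. Pass to a subsequence which satisfies $\eta_n+\|q_n^*-y_n^*\circ l_0\|\le4^{-n}$ and has vectors $y_n$ as in Lemma 2.1.

Take a countable separating subset of the unit ball of $Q^*$. Let $(u_n)$ list each of its members, and the negative of each, infinitely often. The operator

$$lq=l_0q+\sum_n2^{-n}u_n(q)\,y_n$$

is bounded, and

$$y_n^*(lq)-q_n^*(q)+\eta_n\le2^{-n}u_n(q)+4^{-n}(1+\|q\|).$$

If $q\ne0$, then $u_n(q)$ takes a fixed negative value infinitely often. So (2.2.1) holds. ∎

**2.7. Theorem.** (Continuous Multipliers.) Let (P) be regular and strictly concave, and let $y_0\in N$. Then $y_0$ has a bounded multiplier if and only if it has a functional multiplier or Condition 2.5 holds.

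*Proof.* Sufficiency follows from Lemmas 1.3 and 2.6.

Conversely, let $y_0\in v(l)$ with $l\in\mathscr B$. Consider the problem with decision space $X\times Q$, objective $lq+\Phi(x,q)$ and perturbation space $\{0\}$. It is regular, and $y_0$ is undominated for it. Theorem 1.6 gives it a functional multiplier $(0,y^*)$ at $y_0$ or an escaping sequence $(0,y_n^*)$.

In the first case $(y^*\circ l,y^*)$ is a functional multiplier for (P). In the second case $(y_n^*\circ l,y_n^*)$ is escaping for (P), and Condition 2.5 holds with $l_0=l$. ∎

## 3. THE GEOMETRY OF THE OBJECTIVE SPACE

We now look for spaces $Y$ in which the Slater condition, through (1.4.2), forces asymptotic completeness.

**3.1. Lemma.** If $Y$ is a Hilbert space, then every regular thin problem satisfies Condition 2.5.

*Proof.* Take an escaping sequence and identify $Y^*$ with $Y$. Since $y_n^*\to0$ weakly, the Gram–Schmidt process gives a subsequence and an orthonormal sequence $(z_n)$ with $\|y_n^*-z_n\|\le2^{-n}$ and $\varepsilon_n\le2^{-n}$.

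Then $\big(\sum|y_n^*(y)|^2\big)^{1/2}\le2\|y\|$. By (1.4.2), $\big(\sum|q_n^*(q)|^2\big)^{1/2}\le5$ for $\|q\|\le r$. Hence

$$l_0q=\sum_nq_n^*(q)z_n$$

defines a bounded operator, and $\|q_n^*-y_n^*\circ l_0\|\le2^{-n}\|l_0\|$. ∎

Banach lattices are always ordered by their lattice cones. We use the facts that a reflexive Banach lattice is Dedekind complete and has order continuous norm, and that a disjoint sequence of nonzero vectors is a 1-unconditional basis of its closed span [12].

**3.2. Fixing Condition:** For every disjoint normalized sequence in $Y_+^*$, with closed linear span $W$, there is a bounded linear operator $U:Y^*\to W$ whose fixed points form a space of infinite dimension.

This condition on a Banach lattice $Y$ holds if every disjoint sequence in $Y^*$ has a subsequence with complemented span, a property studied in [13]. It holds for $Y=L^p(\mu)$, $1<p<\infty$. Indeed, if $p'$ is the conjugate exponent and $(z_n^*)$ is the given sequence in $L^{p'}$, then

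$$Uy^*=\sum_n\Big(\int y^*\,(z_n^*)^{p'-1}\,d\mu\Big)z_n^*$$

is a projection onto $W$, of norm one by Hölder's inequality.

**3.3. Lemma.** If $Y$ is a reflexive Banach lattice satisfying the fixing condition, then every regular thin problem satisfies Condition 2.5.

*Proof.* Take an escaping sequence with $\sum\varepsilon_n<\infty$.

*Step 1.* We make the functionals disjoint, in the manner of Kadec and Pełczyński (see [12]). For $w^*\in Y_+^*$ put $s_k=\sup_{n\ge k}(y_n^*\wedge w^*)$. By order continuity $s_k$ is the norm limit of the finite suprema, so $s_k(e)\le\sum_{n\ge k}\varepsilon_n$. As $e$ is quasi-interior, $s_k\downarrow0$. Hence $\|y_n^*\wedge w^*\|\to0$.

Passing to a subsequence, we may thus suppose that $\|y_n^*\wedge y_m^*\|\le4^{-n-m}$ for $n\ne m$. Put

$$z_n^*=\Big(y_n^*-\sum_{m\ne n}y_n^*\wedge y_m^*\Big)^+ .$$

Then $0\le z_n^*\le y_n^*$ and $\|y_n^*-z_n^*\|\le4^{-n}$. The $z_n^*$ are disjoint, because $z_n^*\le(y_n^*-y_m^*)^+$ for $m\ne n$. Let $W$ be their closed span. For finite sums we have

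$$\Big\|\sum|a_n|z_n^*\Big\|=\Big\|\sum a_nz_n^*\Big\|,\qquad\max_n|a_n|\le2\Big\|\sum a_nz_n^*\Big\|. \tag{3.3.1}$$

*Step 2.* Let $\|q\|\le r$ and $w=|y_q|+|y_{-q}|$. Then $\|w\|\le2$, and (1.4.2) gives

$$|q_n^*(q)|\le\varepsilon_n+2\cdot4^{-n}+z_n^*(w).$$

Together with (3.3.1) this yields

$$\Big|\sum a_nq_n^*(q)\Big|\le\Big(2+2\sum_n(\varepsilon_n+2\cdot4^{-n})\Big)\Big\|\sum a_nz_n^*\Big\|.$$

So there is a bounded operator $T:W\to Q^*$ with $Tz_n^*=q_n^*$.

*Step 3.* Let $U:Y^*\to W$ be given by the fixing condition. The closed span of each tail of $(z_n^*)$ has finite codimension in $W$, so it contains a fixed point of norm one. Approximating these points by finite sums, we obtain successive finite sets $I_1<I_2<\dots$ and vectors

$$w_k^*=\sum_{n\in I_k}a_nz_n^*,\qquad\|w_k^*\|=1,\qquad\|Uw_k^*-w_k^*\|\to0 .$$

We may suppose that all $a_n\ge0$. To see this, let $P$ be the band projection onto the band generated by the $z_n^*$ with $a_n<0$. Then $D=I-2P$ is an isometric involution with $DW=W$, and we replace $U$ and $w_k^*$ by $DUD$ and $Dw_k^*$.

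*Step 4.* By reflexivity there is an $l_0\in\mathscr B$ such that $y^*\circ l_0=TUy^*$ for all $y^*\in Y^*$. Put

$$(\tilde q_k^*,\tilde y_k^*)=\sum_{n\in I_k}a_n(q_n^*,y_n^*).$$

Since $0\le a_n\le2$ and $\min I_k\ge k$, these pairs satisfy the inequalities of Definition 1.4 with the errors $2\sum_{n\ge k}\varepsilon_n$. Moreover $\tilde y_k^*\ge w_k^*\ge0$ and $\|\tilde y_k^*-w_k^*\|\to0$. Finally,

$$\|\tilde q_k^*-\tilde y_k^*\circ l_0\|=\|T(w_k^*-U\tilde y_k^*)\|\to0 .$$

Division by $\|\tilde y_k^*\|\ge1$ gives the required escaping sequence. ∎

Combining Lemmas 3.1 and 3.3 with Lemmas 1.2, 1.3 and 2.6, we arrive at

**3.4. Theorem.** (Strong Duality with Bounded Operators.) Let $Y$ be a Hilbert space, or a reflexive Banach lattice satisfying the fixing condition, such as $L^p(\mu)$ with $1<p<\infty$ and $\mu$ $\sigma$-finite. Let (P) be regular, and strictly concave or thin. Then the dual over $\mathscr B$ is exact. In particular,

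$$\operatorname{Max}f(X)\subset\operatorname{Sup}f(X)=\operatorname{Inf}v(\mathscr B)=\operatorname{Min}v(\mathscr B).$$

The converse results all rest on one construction.

**3.5. Lemma.** Let $Y$ be separable, and let $Q$ have a normalized weakly null Schauder basis $(d_n)$. Let $R:Y\to Q$ be a bounded linear surjection such that $Ry$ has nonnegative coordinates for every $y\ge0$.

Then there is a regular strictly concave problem with $0\in\operatorname{Max}f(X)$ such that $0\notin v(l)$ whenever $l\in\mathscr B$ and the range of $I+Rl$ has finite codimension in $Q$.

*Proof.* We use twice the following fact. If the range of a bounded operator between Banach spaces has finite codimension, then it is closed, and so its sum with any dense subspace is the whole space.

Let $(\varphi_j)$ be weak\* dense in the positive part of the unit ball of $Y^*$. Since $Y_+$ is closed and pointed, the $\varphi_j$ separate points. Thus $\varphi=\sum2^{-j}\varphi_j$ is strictly positive on $Y_{++}$. Define operators from $Y$ and $\ell^2$ into $Q\times\mathbb R$ by

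$$\tilde Ry=(Ry,\varphi(y)),\qquad Jt=\sum_n2^{-n}t_n\,(d_n,-1).$$

The range of $J$ is dense. Indeed, a functional $(u,c)$ annihilating it satisfies $u(d_n)=c$ for all $n$. As $d_n\to0$ weakly, $c=0$, and then $u=0$.

Put $X=Y\times\ell^2$ and $\psi(y,t)=\|t\|^2+\sum2^{-j}\varphi_j(y)^2$. Define

$$\Phi((y,t),q)=\begin{cases}y-\psi(y,t)\,e&\text{if }\tilde Ry-Jt=(q,0),\\-\infty&\text{otherwise.}\end{cases}$$

The quadratic form $\psi$ is continuous and strictly convex, and $(y,t)$ determines $q$. So $G$ is closed and convex and the problem is strictly concave. The range of $\tilde R$ has codimension at most one. Hence $\tilde RY+J\ell^2=Q\times\mathbb R$, which gives $E_Q=Q$.

We have $f(0,0)=0$. If $f(y,t)\ge0$, then $y\ge0$ and $\tilde Ry=Jt$. The first component of this equation gives $t_n\ge0$ for all $n$. The second gives $\varphi(y)=-\sum2^{-n}t_n\le0$. Therefore $y=0$ and $t=0$, and $0\in\operatorname{Max}f(X)$.

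Now let $l$ be as in the statement. The range of the operator $q\mapsto(q,0)+\tilde Rlq$ has finite codimension in $Q\times\mathbb R$. So there are $q$ and $t$ with

$$(q,0)+\tilde Rlq+Jt=\tilde Re .$$

The vector $y=e-lq$ satisfies $\tilde Ry-Jt=(q,0)$. For small $s>0$ we obtain

$$l(sq)+\Phi\big((sy,st),sq\big)=\big(s-s^2\psi(y,t)\big)e>0 .$$

Hence $0\notin v(l)$. ∎

**3.6. Theorem.** (Characterization.) For a separable reflexive Banach lattice $Y$ the following are equivalent.

(a) The dual over $\mathscr B$ is exact for every regular problem with values in $Y$ which is strictly concave or thin.

(b) In every regular strictly concave problem with values in $Y$, each point of $\operatorname{Max}f(X)$ has a bounded multiplier.

(c) $Y$ satisfies the fixing condition.

*Proof.* Theorem 3.4 gives (c) ⇒ (a), and (a) ⇒ (b) is clear.

Suppose that (c) fails for a sequence $(z_n^*)$ with closed span $W$. Put $Q=W^*$, so that $Q^*=W$. By reflexivity the coordinate functionals $d_n$ of the basis $(z_n^*)$ form a normalized weakly null basis of $Q$. Define $R:Y\to Q$ by $(Ry)(w^*)=w^*(y)$. It is surjective by the Hahn–Banach theorem and reflexivity. The coordinates of $Ry$ are the numbers $z_n^*(y)$, which are nonnegative for $y\ge0$.

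By Lemma 3.5, statement (b) fails once we show that the range of $I+Rl$ has finite codimension for every $l\in\mathscr B$. The argument is a standard one in the theory of inessential operators (cf. [14]).

Suppose that the codimension is infinite for some $l$. The adjoint of $I+Rl$ is $I+l^*|_W$. By the closed range theorem it is not bounded below on any closed subspace of finite codimension in $W$. Hence there are normalized successive blocks $w_k^*$ of $(z_n^*)$ with

$$\|w_k^*+l^*w_k^*\|\le2^{-k}.$$

These blocks are disjoint. So the Hahn–Banach theorem and reflexivity give vectors $y_k\in Y$ of norm one with $w_j^*(y_k)=\delta_{jk}$. The bounded operator

$$Uy^*=-l^*y^*+\sum_ky^*(y_k)\,(w_k^*+l^*w_k^*)$$

maps $Y^*$ into $W$ and fixes every $w_k^*$. This contradicts the choice of $W$. ∎

**3.7. Theorem.** Let $Y=L^p[0,1]$ or $Y=\ell^p$, where $1\le p\le\infty$. Each of the statements (a) and (b) of Theorem 3.6 holds if and only if $p>1$. For $p=1$ they fail already with $Q=\ell^2$.

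*Proof.* For $1<p<\infty$ use Theorem 3.4. For $p=\infty$ no regular problem is thin, so Lemmas 1.2 and 1.3 apply.

Let $p=1$. There is a positive bounded surjection $R_1:Y\to\ell^1$; for $L^1[0,1]$, take the integrals over a sequence of disjoint intervals. Let $R_2:\ell^1\to\ell^2$ map the unit vectors onto a dense subset of the positive part of the unit ball. The closure of the image of the unit ball under $R_2$ contains the ball of radius $1/2$, so $R_2$ is surjective.

Put $R=R_2R_1$. For each bounded $l:\ell^2\to Y$, the operator $R_1l:\ell^2\to\ell^1$ is compact by Schur's theorem. Thus $I+Rl$ is a Fredholm operator, and Lemma 3.5 shows that (b) fails. ∎

**3.8. Corollary.** There is a reflexive Orlicz sequence space $Y$ for which statement (b) of Theorem 3.6 fails.

*Proof.* Lindenstrauss and Tzafriri [15] proved that every reflexive Orlicz sequence space contains a copy of some $\ell^p$, $1<p<\infty$. They also constructed one, $\ell_M$, in which no such copy is complemented. Let $Y=\ell_M^*$, the Orlicz space of the complementary function.

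By the Bessaga–Pełczyński selection principle, $Y^*=\ell_M$ contains a normalized block sequence equivalent to the unit basis of some $\ell^p$. The moduli of these blocks span a space $W$ isomorphic to $\ell^p$.

Suppose that $U:Y^*\to W$ fixes a closed subspace of infinite dimension. That subspace contains a copy of $\ell^p$ which is the range of a bounded projection $P$ of $W$ [12, Vol. I, Proposition 2.a.2]. Then $PU$ projects $\ell_M$ onto this copy, which is impossible. So the fixing condition fails, and Theorem 3.6 applies. ∎

By Theorem 2.4, the counterexamples in 3.7 and 3.8 do have linear multipliers at $0$. All of these are discontinuous.

**3.9. Remark.** Apply Lemma 3.5 with $Y=Q=\ell^2$ and $R=I$. No compact operator is a multiplier at the Pareto optimum $0$. By Lemma 1.3 there is no functional multiplier either. Theorem 3.4 nevertheless provides a bounded multiplier. So that theorem cannot be reached by linear scalarization.

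## 4. EXAMPLES

In 4.1 and 4.2 a function $F$ with values in $Y$ is called strictly concave if $y^*\circ F$ is strictly concave for every nonzero $y^*\in Y_+^*$.

**4.1. Example 1. Lagrange dualization.** Let $A\subset X$ be closed and convex. Let $Q$ be ordered by a closed convex cone $Q_+$, which may have empty interior or equal $\{0\}$. Let $F:A\to Y$ be continuous and strictly concave, let $g:A\to Q$ be continuous and concave, and suppose that $0\in\operatorname{cor}(g(A)-Q_+)$.

Put $\Phi(x,q)=F(x)$ if $x\in A$ and $g(x)-q\in Q_+$, and $\Phi(x,q)=-\infty$ otherwise. This problem is regular and strictly concave. By Theorem 2.4, a feasible point $\bar x$ is Pareto optimal if and only if there is an $l\in\mathscr L$ such that

$$F(\bar x)\not<F(x)+l(g(x)-z)\qquad\forall x\in A,\ z\in Q_+ .$$

For the spaces of Theorem 3.4, $l$ can be chosen bounded. For equality constraints the displayed condition says that $\bar x$ is a Pareto maximizer of $F+l\circ g$ on $A$.

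One cannot also require $l(Q_+)\subset Y_+$. Let $A=\mathbb R^2$ and $Y=\ell^2$, and let $Q$ be the symmetric $2\times2$ matrices with the semidefinite order. Put

$$F(s,t)=\big((s-s^2-t^2)4^{-n}-t\,2^{-n}\big)_{n\ge1},\qquad g(s,t)=\begin{pmatrix}1&s\\s&t\end{pmatrix}.$$

All the above assumptions hold. Feasibility means $t\ge s^2$, while $F(s,t)\ge0$ forces $t\le0$. So $(0,0)$ is Pareto optimal.

A positive multiplier $l$ would satisfy $l(g(0,0))=0$. Since $l(g(s,s^2))\ge0$ for all $s$, it would also vanish on the matrices with zero diagonal. Then $F(s,0)+l(g(s,0))=F(s,0)>0$ for $0<s<1$, a contradiction.

**4.2. Example 2. Fenchel dualization.** Let $X$ be separable, and let $S_1,\dots,S_n\subset X$ be closed convex sets with $\bigcap\operatorname{cor}S_i\ne\emptyset$. Let $f_i:S_i\to Y$ be continuous and strictly concave.

Take the decision space $X^n$ and $Q=X^{n-1}$. Let $\Phi$ equal $\sum f_i(x_i)$ if $x_i\in S_i$ for all $i$ and $x_i-x_n=q_i$ for $i<n$, and $-\infty$ otherwise. This problem is regular and strictly concave.

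By Theorem 2.4, a point $y_0$ is undominated by the values of $f_1+\dots+f_n$ on $\bigcap S_i$ if and only if there are linear operators $l_i:X\to Y$ with $\sum l_i=0$ and

$$y_0\not<\sum_{i=1}^n\big(l_ix_i+f_i(x_i)\big)\qquad\forall(x_1,\dots,x_n)\in S_1\times\dots\times S_n .$$

Thus the $n$-function Fenchel dual of [1, 2.17] is exact for these data, even if $Y_+$ has empty interior. For the spaces of Theorem 3.4 the $l_i$ can be chosen bounded.

**4.3. Remark.** The following three hypotheses cannot be omitted from Theorem 3.4. In each example the order is coordinatewise, $\Phi=-\infty$ outside the stated domain, and $0\in\operatorname{Max}f(X)$.

(a) *Strict concavity or thinness.* Let $X=Q=\mathbb R$, $Y=\mathbb R^2$ and $\Phi(x,q)=(-(x-q)^2,\sqrt x)$ for $x\ge0$. Given $l=(l_1,l_2)$, put $q=x$ if $l_1\ge0$ and $q=-x$ otherwise. Then $lq+\Phi(x,q)>0$ for small $x>0$.

(b) *The Slater condition.* Let $X=Y=\ell^2$, $Q=\mathbb R$ and $\Phi(x,q)=x$ for $\|x\|^2\le q$. This problem is thin. Given $l$, the point $x=qe-lq$ satisfies $\|x\|^2\le q$ for small $q>0$, and $lq+\Phi(x,q)=qe>0$.

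(c) *Countable separation of $Q$.* Let $\Gamma$ be uncountable, $X=\ell^1(\Gamma)$, $Q=\ell^2(\Gamma)$ and $Y=\ell^2$. Put

$$\Phi(x,q)=\Big(-\|x-q\|_2,\ \sum_\gamma x_\gamma,\ 0,\ 0,\dots\Big).$$

This problem is regular and thin. Every bounded $l$ annihilates some unit vector $\delta_\gamma$, and the choice $x=q=\delta_\gamma$ gives $lq+\Phi(x,q)>0$.
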